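\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\par\noindent{\it Proof:\/} }{\hfill {\it Q.E.D.}\par\medskip}

\begin{document}

\title{\LARGE \bf A Direct Proof of the State-Feedback Synthesis Theorem \\
for State-Delayed LPV Systems under Hard IQCs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu recently gave linear matrix inequalities (LMIs) for the $\mathcal{L}_2$-gain state-feedback control of linear parameter-varying (LPV) systems whose state delay is described by hard integral quadratic constraints (IQCs). This paper gives a short, self-contained proof of that theorem. The controller is written in closed form, and its dissipation inequality is obtained by evaluating the synthesis LMI at one vector. No bounded real lemma, Schur complement or elimination lemma is invoked, and no rank condition is imposed. Like the original argument, the proof requires the IQCs to hold for the scaling matrices that occur in the LMIs. For parameter-dependent scalings this cannot be weakened to validity for all constant scalings: we exhibit an unstable plant that meets the weaker requirement and satisfies the LMIs.
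\end{abstract}

\section{Introduction}
\label{Sec.Int}

Integral quadratic constraints (IQCs) \cite{MegR} allow a delay to be replaced by an inequality between filtered versions of its input and output. Multipliers for time-varying delays were derived in \cite{KaoR,PfiS.Delay}. When the inequality holds on every finite horizon, it can be combined with a storage function \cite{Sei}, and this leads to a bounded real lemma for uncertain linear parameter-varying (LPV) systems \cite{PfiS.LPV}.

On the synthesis side, Yuan and Wu \cite{YuaW} obtained convex conditions by placing a copy of the delay in the controller. Wu \cite[Theorem 2]{Wu} carried this design over to state-delayed LPV plants, with linear matrix inequalities (LMIs) that contain no controller variables. The proof starts from a closed-loop analysis theorem, quoted with reference to \cite{PfiS.LPV}. It then takes a Schur complement, introduces a slack matrix, performs a congruence transformation, and removes the gains with the elimination lemma \cite{GahA,IwaS}. The later paper \cite{Wu2}, on output feedback with input delays, takes the same route and adds a controller reconstruction under rank assumptions. We know of no other proof of the theorem in \cite{Wu}.

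This paper proves the theorem without forming a closed-loop matrix inequality. For a suitable vector of signals, the quadratic form of the synthesis LMI bounds the dissipation rate, up to one term that is proportional to the control. An explicit feedback makes this term a negative square at the worst disturbance, and integration finishes the argument. The only auxiliary fact is a compactness lemma, proved below in a few lines. The gains are visibly continuous in the parameter and independent of its rate, two properties that need a further argument when the elimination lemma is applied pointwise. The formula also shows that the delay term of the controller can be omitted if the controlled output contains no delayed state.

The ingredients are classical. The compactness lemma is Finsler's \cite{Fin}, in the uniform version found in \cite{IshKB}. Completing a square about the worst disturbance is the standard device of state-space $\mathcal{H}_\infty$ theory \cite{DGKF,BasB}, and singular problems were treated with a scalar regularization parameter in \cite{ZhoK}. The closest precedents for the gain formula are \cite{IwaS,Gah}, and the final integration is that of \cite{Sei,PfiS.LPV}. The contribution is to combine them into one short calculation.

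One hypothesis needs care. Assumption 2 of \cite{Wu} asserts IQCs with scaling matrices $X_k$, and the proof there uses them with $X_k=\hat{X}_k^{-1}(\rho)$, where the $\hat{X}_k$ are LMI variables. We prove the whole theorem, parameter-dependent scalings included, with the assumption understood for these $X_k$. If the IQCs are assumed only for constant scalings while the $\hat{X}_k$ may still vary, the statement is false.

{\bf Notation}. The Euclidean norm and the induced matrix norm are written $\|\cdot\|$, and $\|y\|_X^2=y^TXy$. The set $\mathbf{S}^n_+$ consists of the positive definite $n\times n$ matrices, ${\it He}\{Y\}=Y+Y^T$, and $\star$ marks blocks fixed by symmetry. A list of vectors in parentheses is a stacked column. We write $L_{2+}$ for the square-integrable signals on $[0,\infty)$, with norm $\|\cdot\|_2$, and $L_{2e+}$ for the locally square-integrable ones.

Section \ref{Sec.Prelim} defines hard IQCs and proves the compactness lemma. Section \ref{Sec.Pre} sets up the control problem, and Section \ref{Sec.Syn} proves the theorem. Section \ref{Sec.Ex} contains the counterexample, and Section \ref{Sec.Con} concludes.

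\section{Preliminaries}
\label{Sec.Prelim}

Since the scalings may depend on the scheduling parameter, we allow the weight of an IQC to vary with time, as in \cite{PfiS.PV}.

\begin{definition}
Let $\Psi$ be a stable linear time-invariant filter started at rest, and let $W(t)$ be a bounded continuous symmetric matrix function. A causal operator $\mathcal{S}$ satisfies the hard IQC $(\Psi,W)$ if, for every $y\in L_{2e+}$, the signal $\zeta=\Psi(y,\mathcal{S}y)$ obeys $\int_0^T\zeta^TW\zeta\,dt\geq0$ for all $T\geq0$.
\end{definition}

\begin{lemma}[\cite{Fin,IshKB}]
\label{Lem}
Let $M(\theta)=M^T(\theta)$ and $U(\theta)$ be continuous on a compact subset $\Theta$ of a Euclidean space. Suppose that $v^TM(\theta)v<0$ whenever $v\neq0$ and $U^T(\theta)v=0$. Then there is $\epsilon>0$ such that, for all sufficiently large $\mu$,
\begin{equation}
\label{Penalty}
v^TM(\theta)v-2\mu\|U^T(\theta)v\|^2\leq-\epsilon\|v\|^2\qquad\mbox{for all $v$ and all $\theta\in\Theta$.}
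\end{equation}
\end{lemma}

\begin{proof}
Otherwise there are $\theta_j\in\Theta$ and unit vectors $v_j$ with $v_j^TM(\theta_j)v_j>2j\|U^T(\theta_j)v_j\|^2-1/j$ for $j=1,2,\ldots$. The left side is bounded. Hence a limit point $(\theta,v)$ satisfies $\|v\|=1$, $U^T(\theta)v=0$ and $v^TM(\theta)v\geq0$, a contradiction.
\end{proof}

\section{Problem Formulation}
\label{Sec.Pre}

The plant studied in \cite{Wu} is
\begin{equation}
\label{Plant}
\begin{aligned}
\dot{x}_p&=A_p(\rho)x_p+A_d(\rho)x_p(t-\tau(t))+B_{p1}(\rho)d+B_{p2}(\rho)u,\\
e&=C_{p1}(\rho)x_p+C_{d1}(\rho)x_p(t-\tau(t))+D_{p11}(\rho)d+D_{p12}(\rho)u,
\end{aligned}
\end{equation}
with state $x_p\in\mathbf{R}^{n_x}$, disturbance $d$, control $u$ and controlled output $e$. Its matrices are continuous on a compact set $\mathcal{P}\subset\mathbf{R}^s$. A pair of Lipschitz functions $(\rho,\tau)$ is {\it admissible} if $\rho(t)\in\mathcal{P}$, $\tau(t)\in[0,\bar{\tau}]$ and, almost everywhere,
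\[
\dot{\rho}(t)\in\mathcal{V}:=\textstyle\prod_{i=1}^s[\underline{\nu}_i,\bar{\nu}_i],\qquad|\dot{\tau}(t)|\leq r.
\]
Following \cite{Wu}, we take $x_p(t)=0$ for $t<0$. Remark \ref{Rem.Init} covers other initial data.

Put $w=\mathcal{S}_{\bar{\tau},r}(x_p):=x_p-x_p(t-\tau(t))$. This operator is described by a filter
\begin{equation}
\label{Filter}
\begin{aligned}
\dot{x}_\psi&=A_\psi x_\psi+B_{\psi1}x_p+B_{\psi2}w,\qquad x_\psi(0)=0,\\
z_k&=\bar{C}_{\psi,k}x_\psi+\bar{D}_{\psi1,k}x_p+\bar{D}_{\psi2,k}w,\qquad k=1,\ldots,N_\lambda,
\end{aligned}
\end{equation}
with $x_\psi\in\mathbf{R}^{n_\psi}$ and $A_\psi$ Hurwitz, together with scalings $X_k(\rho)\in\mathbf{S}_+^{n_x}$. Let $\Psi_k$ be the map $(x_p,w)\mapsto(z_k,w)$.

\begin{assumption}
\label{Ass}
For every admissible $(\rho,\tau)$ and every $k$, the operator $\mathcal{S}_{\bar{\tau},r}$ satisfies the hard IQC $(\Psi_k,{\it diag}\{X_k,-X_k\})$. That is, for all $x_p\in L_{2e+}$ and $T\geq0$,
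\begin{equation}
\label{IQC}
\int_0^T\left(\|z_k\|^2_{X_k(\rho(t))}-\|w\|^2_{X_k(\rho(t))}\right)dt\geq0.
\end{equation}
\end{assumption}

The further hypotheses of \cite{Wu}, namely stabilizability of the delay-free plant and stable invertibility of $\Psi_k$, will not be needed.

With $x=(x_p,x_\psi)$, and with the argument $\rho$ suppressed, equations (\ref{Plant}) and (\ref{Filter}) become
\begin{equation}
\label{Aug}
\begin{aligned}
\dot{x}&=Ax+B_0w+B_1d+B_2u,\\
z_k&=C_{0,k}x+D_{00,k}w,\\
e&=C_1x+D_{10}w+D_{11}d+D_{12}u,
\end{aligned}
\end{equation}
where
\begin{gather*}
A=\begin{bmatrix}A_p+A_d&0\\B_{\psi1}&A_\psi\end{bmatrix},\quad
B_0=\begin{bmatrix}-A_d\\B_{\psi2}\end{bmatrix},\quad
B_1=\begin{bmatrix}B_{p1}\\0\end{bmatrix},\quad
B_2=\begin{bmatrix}B_{p2}\\0\end{bmatrix},\\
C_{0,k}=\begin{bmatrix}\bar{D}_{\psi1,k}&\bar{C}_{\psi,k}\end{bmatrix},\quad
D_{00,k}=\bar{D}_{\psi2,k},\quad
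C_1=\begin{bmatrix}C_{p1}+C_{d1}&0\end{bmatrix},\\
D_{10}=-C_{d1},\quad D_{11}=D_{p11},\quad D_{12}=D_{p12}.
\end{gather*}
Stacking over $k$ gives $C_0$ and $D_{00}$. These are the matrices that carry the subscript ``aug'' in \cite[Theorem 2]{Wu}. The controller has the form
\begin{equation}
\label{Controller}
u=F_c(\rho)x+H_c(\rho)w.
\end{equation}
For continuous gains, the closed loop is a linear delay equation with bounded coefficients, so it has a unique locally absolutely continuous solution on $[0,\infty)$.

We call the closed loop {\it stable} if, for all $x_p(0)$ and $d\in L_{2+}$, we have $x(t)\to0$ and
\[
\sup_{t\geq0}\|x(t)\|+\|x\|_2\leq K(\|x_p(0)\|+\|d\|_2).
\]
It has {\it $\mathcal{L}_2$ gain less than $\gamma$} if $\|e\|_2\leq\gamma'\|d\|_2$ whenever $x_p(0)=0$, for some $\gamma'<\gamma$. The constants $K$ and $\gamma'$ must serve for all admissible $(\rho,\tau)$.

\section{Delay-Dependent Control Synthesis}
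\label{Sec.Syn}

For matrix functions $R,\hat{X},\hat{X}_k$ of $\rho$ and a rate $\nu\in\mathcal{V}$, write $\dot{R}=\sum_i\nu_i\,\partial R/\partial\rho_i$ and $\hat{\Lambda}={\it diag}\{\hat{X}_1,\ldots,\hat{X}_{N_\lambda}\}$. Define
\[
M=\begin{bmatrix}
{\it He}\{AR\}-\dot{R}&\star&\star&\star&\star\\
\hat{X}^TB_0^T&-\sum_k(\hat{X}+\hat{X}^T-\hat{X}_k)&\star&\star&\star\\
B_1^T&0&-\gamma I&\star&\star\\
C_0R&D_{00}\hat{X}&0&-\hat{\Lambda}&\star\\
C_1R&D_{10}\hat{X}&D_{11}&0&-\gamma I
\end{bmatrix},\qquad
U=\begin{bmatrix}B_2\\0\\0\\0\\D_{12}\end{bmatrix},
\]
and let the columns of $\mathcal{N}_R(\rho)$ be a basis of ${\rm Ker}\,U^T(\rho)$. The next statement is \cite[Theorem 2]{Wu}, with the regularity and the hypothesis on the scalings spelled out, and with the gains added.

\begin{theorem}
\label{Thm}
Let $R(\rho)\in\mathbf{S}_+^{n_x+n_\psi}$ be continuously differentiable, let $\hat{X}_k(\rho)\in\mathbf{S}_+^{n_x}$ and $\hat{X}(\rho)\in\mathbf{R}^{n_x\times n_x}$ be continuous, and let $\gamma>0$. Suppose that Assumption \ref{Ass} holds with $X_k=\hat{X}_k^{-1}$, and that for every $\rho\in\mathcal{P}$ and every vertex $\nu$ of $\mathcal{V}$,
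\begin{align}
\mathcal{N}_R^T\,M\,\mathcal{N}_R&<0,\label{LMI1}\\
\begin{bmatrix}-\gamma I&\star&\star\\0&-\hat{\Lambda}&\star\\D_{11}&0&-\gamma I\end{bmatrix}&<0.\label{LMI2}
\end{align}
Then a controller (\ref{Controller}) makes the plant (\ref{Plant}) stable with $\mathcal{L}_2$ gain less than $\gamma$. For any sufficiently large constant $\mu>0$, one may take
\begin{equation}
\label{Gains}
F_c=-\mu\left(B_2^TP+D_{12}^T\Delta^{-1}L\right),\qquad H_c=-\mu D_{12}^T\Delta^{-1}D_{10},
\end{equation}
where $P=R^{-1}$ and
\[
\Delta=\gamma I-\gamma^{-1}D_{11}D_{11}^T+\mu D_{12}D_{12}^T,\qquad
L=C_1+\left(\gamma^{-1}D_{11}B_1^T-\mu D_{12}B_2^T\right)P.
\]
\end{theorem}

\begin{proof}
Since $M$ is affine in $\nu$, inequality (\ref{LMI1}) holds on all of $\Theta=\mathcal{P}\times\mathcal{V}$. Take $\epsilon$ and $\mu>0$ from Lemma \ref{Lem}. Inequality (\ref{LMI2}) says that $\|D_{11}\|<\gamma$. Thus $\Delta$ and $\Gamma:=\gamma I-\gamma^{-1}D_{11}^TD_{11}$ are positive definite, and the gains (\ref{Gains}) are continuous. Testing (\ref{LMI1}) on the vectors $(0,q,0,0,0)\in{\rm Ker}\,U^T$ gives $\hat{X}+\hat{X}^T>0$, so $\hat{X}$ is invertible.

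{\it Step 1: the test vector.} Fix $(\rho,\nu)\in\Theta$ and vectors $x,w,u,d$, and let $\dot{x},z_k,e$ stand for the right sides of (\ref{Aug}). The derivative of $V=x^TPx$ is $\dot{V}=2x^TP\dot{x}-x^TP\dot{R}Px$. We must bound
\[
h(d):=\dot{V}+\sum_k\left(\|z_k\|_{X_k}^2-\|w\|_{X_k}^2\right)+\gamma^{-1}\|e\|^2-\gamma\|d\|^2.
\]
Put $q=\hat{X}^{-1}w$ and
\[
v(d)=\left(Px,\ q,\ d,\ (X_kz_k)_k,\ e/\gamma\right).
\]
Multiplying out, with $RPx=x$ and $\hat{X}q=w$, gives
\begin{align}
v^TMv+2u^TU^Tv
&=\dot{V}+\sum_k\left(\|z_k\|_{X_k}^2-2q^Tw+\|q\|^2_{\hat{X}_k}\right)+\gamma^{-1}\|e\|^2-\gamma\|d\|^2\nonumber\\
&=h(d)+\sum_k\|q-X_kw\|^2_{\hat{X}_k}\ \geq\ h(d).\label{Key}
\end{align}

{\it Step 2: the worst disturbance.} Let
\[
b=\Delta^{-1}(Lx+D_{10}w),\qquad u=-\mu(B_2^TPx+D_{12}^Tb),\qquad\hat{d}=\gamma^{-1}(B_1^TPx+D_{11}^Tb).
\]
This $u$ is the control given by (\ref{Controller}) and (\ref{Gains}). At $d=\hat{d}$ the output is
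\[
e=Lx+D_{10}w+(\gamma I-\Delta)b=\gamma b.
\]
Consequently $u=-\mu U^Tv(\hat{d})$, and (\ref{Key}) and (\ref{Penalty}) yield $h(\hat{d})\leq-\epsilon\|v(\hat{d})\|^2$. The quadratic function $h$ has Hessian $-2\Gamma$, and its gradient at $\hat{d}$ is $2(B_1^TPx+D_{11}^Tb-\gamma\hat{d})=0$. Hence, for every $d$,
\begin{equation}
\label{Diss}
h(d)=h(\hat{d})-\|d-\hat{d}\|_\Gamma^2
\leq-\epsilon\|v(\hat{d})\|^2-\|d-\hat{d}\|_\Gamma^2
\leq-c\left(\|x\|^2+\|w\|^2+\|d\|^2\right).
\end{equation}
One constant $c\in(0,\gamma)$ works throughout $\Theta$, because $v(\hat{d})$ has the components $R^{-1}x$, $\hat{X}^{-1}w$ and $\hat{d}$, and $R$, $\hat{X}$ and $\Gamma^{-1}$ are bounded on $\mathcal{P}$.

{\it Step 3: integration.} Integrate (\ref{Diss}) along a closed-loop trajectory and use (\ref{IQC}):
\begin{equation}
\label{Energy}
V(T)+\int_0^T\left(c\|x\|^2+c\|w\|^2+\gamma^{-1}\|e\|^2\right)dt\leq V(0)+(\gamma-c)\|d\|_2^2.
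\end{equation}
For $x_p(0)=0$, this gives $\|e\|_2\leq\sqrt{\gamma(\gamma-c)}\,\|d\|_2$. For any $x_p(0)$, it gives the stability estimate, since $P$ and $P^{-1}$ are bounded. It also shows that $x,w\in L_{2+}$, so $\dot{x}\in L_{2+}$ by (\ref{Aug}) and (\ref{Controller}). Then $\|x\|^2$ and its derivative are both integrable, and therefore $x(t)\to0$.
\end{proof}

Once the LMIs are solved, only the scalar $\mu$ remains to be chosen. Any $\mu>0$ with $M-2\mu UU^T<0$ on $\mathcal{P}\times\mathcal{V}$ will do.

\begin{remark}
Under the hypotheses of Theorem \ref{Thm}, formula (\ref{Gains}) gives $H_c=0$ whenever $C_{d1}=0$ or $D_{p12}=0$. If in addition $B_{\psi2}=0$, the controller is driven by $x_p(t)$ and $\rho(t)$ alone. It then attains the same bound $\gamma$ without measuring the delay. The example in \cite{Wu} has $C_{d1}=0$ and $B_{\psi2}=0$.
\end{remark}

\begin{remark}
Suppose that (\ref{IQC}) is known for all constant positive definite scalings. Then Theorem \ref{Thm} applies to every solution with constant $\hat{X}_k$, while $R$ and $\hat{X}$ remain free to vary. Varying scalings with $X_k^0\leq X_k(\rho)\leq\kappa X_k^0$, for constant $X_k^0>0$, are covered once the filter outputs $z_k$ are multiplied by $\sqrt{\kappa}$, because
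\[
\int_0^T\kappa\|z_k\|^2_{X_k}dt\geq\int_0^T\kappa\|z_k\|^2_{X_k^0}dt\geq\int_0^T\kappa\|w\|^2_{X_k^0}dt\geq\int_0^T\|w\|^2_{X_k}dt.
\]
\end{remark}

\begin{remark}
\label{Rem.Init}
Stability extends to any continuous initial function $\varphi$ on $[-\bar{\tau},0]$ and any $x_\psi(0)$. Put $m=\sup\|\varphi\|+\|x_\psi(0)\|$. Let $w^0,z_k^0$ be generated by the same $x_p|_{[0,\infty)}$ with zero past and zero filter state, so that they satisfy (\ref{IQC}). The difference $w-w^0$ is bounded by $m$ and vanishes after time $\bar{\tau}$. As $A_\psi$ is Hurwitz, the signal $f=(w-w^0,(z_k-z_k^0)_k)$ satisfies $\|f\|_2\leq K_1m$. The integrands of (\ref{IQC}) for the two sets of signals, summed over $k$, differ by at most
\[
K_2\|f\|\left(\|x\|+\|w\|+\|f\|\right)\leq\tfrac{c}{2}\left(\|x\|^2+\|w\|^2\right)+K_3\|f\|^2,
\]
with constants $K_i$ independent of the trajectory. Inequality (\ref{Diss}) is unaffected. So (\ref{Energy}) holds with $c/2$ in place of $c$ on the left and $K_3K_1^2m^2$ added on the right, and stability follows as in Step 3.
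\end{remark}

\section{Numerical Example}
\label{Sec.Ex}

The following example, which can be checked by hand, shows that Assumption \ref{Ass} cannot be replaced by its version for constant scalings. Let $\mathcal{P}=[-4,4]$, $\mathcal{V}=[-\frac14,\frac14]$, $\bar{\tau}=59$, $r=0$, and
\[
Q={\it diag}\{\exp(\rho/2),\exp(-\rho/2)\},\qquad E=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]
Take the plant
\begin{equation}
\label{Ex}
\dot{x}_p=-x_p+\frac18\begin{bmatrix}0&\exp(\rho)\\\exp(-\rho)&0\end{bmatrix}x_p(t-\tau)+Qd,\qquad e=Q^{-1}x_p.
\end{equation}
Here $A_d=\frac18QEQ^{-1}$, and the control does not enter. Use the single static filter $z_1=2x_p$. The delay is constant, so the triangle inequality gives (\ref{IQC}) for every constant $X_1>0$. Thus \cite[Assumption 2]{Wu} holds for each constant scaling, with $\Psi_1={\it diag}\{2I,I\}$.

{\it The LMIs are feasible.} Choose $R=Q^2$, $\hat{X}=\hat{X}_1=16Q^2$ and $\gamma=4$. Inequality (\ref{LMI2}) is immediate. For $v=(Q^{-1}p,Q^{-1}q,d,Q^{-1}a,b)$,
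\begin{align*}
v^TMv={}&p^T\left(-2I+\tfrac14E-\nu\,{\it diag}\{1,-1\}\right)p+2p^T(-2Eq+d+2a+b)\\
&-16\|q\|^2-4\|d\|^2-16\|a\|^2-4\|b\|^2\\
\leq{}&-\tfrac12\|p\|^2-16\|q+\tfrac18Ep\|^2-4\|d-\tfrac14p\|^2-16\|a-\tfrac18p\|^2-4\|b-\tfrac14p\|^2.
\end{align*}
Hence $M<0$, which gives (\ref{LMI1}). In particular ${\it He}\{AR\}-\dot{R}<0$, so the stabilizability hypothesis \cite[Assumption 1]{Wu} holds as well.

{\it The plant is unstable.} Take $\tau=59$ and $\rho(t)=4\cos(\pi t/60)$, for which $|\dot{\rho}|\leq\pi/15<\frac14$. Start at rest, and apply $d=(1,0)$ on $[0,1]$ and $d=0$ afterwards. All entries of $A_d$ and $Q$ are nonnegative. By the method of steps, the components $x_1,x_2$ of $x_p$ are therefore nonnegative and satisfy $\dot{x}_i\geq-x_i$, and $x_1(t)>0$ for $t>0$.

Let $t_j=120j$. On $[t_j+59,t_j+60]$ we have $\rho\leq-3.9$. Also $x_1(t_j+\theta)\geq\exp(-\theta)x_1(t_j)$ for $\theta\geq0$. Variation of constants gives
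\[
x_2(t_j+60)\geq\frac{\exp(3.9)}{8}\int_0^1\exp(\theta-1)\,x_1(t_j+\theta)\,d\theta\geq\frac{\exp(2.9)}{8}\,x_1(t_j)\geq2x_1(t_j).
\]
On $[t_j+119,t_j+120]$ we have $\rho\geq3.9$, and the same estimate gives $x_1(t_{j+1})\geq2x_2(t_j+60)$. Thus $x_1(t_{j+1})\geq4x_1(t_j)$. The state is unbounded and $e\notin L_{2+}$, whatever the controller.

The reason is that the delay commutes with a constant scaling but not with $X_1(\rho(t))$. Designs with varying $\hat{X}_k$, such as the parameter-dependent ones in \cite[Table 1]{Wu}, therefore need a separate verification of (\ref{IQC}). The example does not decide whether those particular bounds are valid.

\section{Concluding Remarks}
\label{Sec.Con}

The synthesis theorem of \cite{Wu} follows from a compactness argument, the identity (\ref{Key}), and the maximization of one concave quadratic function. This proof supplies continuous, rate-independent gains in closed form, with no rank assumption on the plant. The delay enters the estimates only through the hard IQCs. These are required for the scalings used in the LMIs, and Section \ref{Sec.Ex} shows that validity for constant scalings alone does not suffice when the scalings vary.

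\begin{thebibliography}{99}

\bibitem{BasB} T. Ba\c{s}ar and P. Bernhard, {\it $H^\infty$-Optimal Control and Related Minimax Design Problems}, 2nd ed., Birkh\"auser, 1995.

\bibitem{DGKF} J. C. Doyle, K. Glover, P. P. Khargonekar and B. A. Francis, ``State-space solutions to standard $\mathcal{H}_2$ and $\mathcal{H}_\infty$ control problems,'' {\it IEEE Trans. Automat. Control}, vol. 34, 1989.

\bibitem{Fin} P. Finsler, ``\"Uber das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen,'' {\it Comment. Math. Helv.}, vol. 9, 1937.

\bibitem{Gah} P. Gahinet, ``Explicit controller formulas for LMI-based $\mathcal{H}_\infty$ synthesis,'' {\it Automatica}, vol. 32, 1996.

\bibitem{GahA} P. Gahinet and P. Apkarian, ``A linear matrix inequality approach to $\mathcal{H}_\infty$ control,'' {\it Int. J. Robust Nonlinear Control}, vol. 4, 1994.

\bibitem{IshKB} J. Y. Ishihara, H. T. M. Kussaba and R. A. Borges, ``Existence of continuous or constant Finsler's variables for parameter-dependent systems,'' arXiv:1711.04570, 2017.

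\bibitem{IwaS} T. Iwasaki and R. E. Skelton, ``All controllers for the general $\mathcal{H}_\infty$ control problem: LMI existence conditions and state space formulas,'' {\it Automatica}, vol. 30, 1994.

\bibitem{KaoR} C.-Y. Kao and A. Rantzer, ``Stability analysis of systems with uncertain time-varying delays,'' {\it Automatica}, vol. 43, 2007.

\bibitem{MegR} A. Megretski and A. Rantzer, ``System analysis via integral quadratic constraints,'' {\it IEEE Trans. Automat. Control}, vol. 42, 1997.

\bibitem{PfiS.Delay} H. Pfifer and P. Seiler, ``An overview of integral quadratic constraints for delayed nonlinear and parameter-varying systems,'' arXiv:1504.02502, 2015.

\bibitem{PfiS.LPV} H. Pfifer and P. Seiler, ``Robustness analysis of linear parameter varying systems using integral quadratic constraints,'' {\it Int. J. Robust Nonlinear Control}, vol. 25, 2015.

\bibitem{PfiS.PV} H. Pfifer and P. Seiler, ``Robustness analysis with parameter-varying integral quadratic constraints,'' {\it Proc. American Control Conference}, 2015.

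\bibitem{Sei} P. Seiler, ``Stability analysis with dissipation inequalities and integral quadratic constraints,'' {\it IEEE Trans. Automat. Control}, vol. 60, 2015.

\bibitem{Wu} F. Wu, ``State feedback control of state-delayed LPV systems using dynamic IQCs,'' arXiv:2602.15282, 2026.

\bibitem{Wu2} F. Wu, ``IQC-based output-feedback control of LPV systems with time-varying input delays,'' arXiv:2603.07453, 2026.

\bibitem{YuaW} C. Yuan and F. Wu, ``Dynamic IQC-based control of uncertain LFT systems with time-varying state delay,'' {\it IEEE Trans. Cybernetics}, vol. 46, 2016.

\bibitem{ZhoK} K. Zhou and P. P. Khargonekar, ``An algebraic Riccati equation approach to $\mathcal{H}_\infty$ optimization,'' {\it Systems Control Lett.}, vol. 11, 1988.

\end{thebibliography}

\end{document}
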